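# A SHORT PROOF OF THE CONVERGENCE OF THE SAEM ALGORITHM

Claude

*Autonomous unpublished manuscript*

**SUMMARY**

The Stochastic Approximation EM (SAEM) algorithm computes maximum likelihood estimates from incomplete data by averaging simulated sufficient statistics. Delyon, Lavielle and Moulines (1999) proved that, if these averages stay in a compact set, the estimates approach the stationary points of the likelihood with probability one. We give a short proof of their theorem. Once the averaged simulation noise is subtracted from the statistics, Jensen's inequality shows that a free energy increases at each iteration, up to a summable error. The proof needs neither Sard's theorem, nor a limiting differential equation, nor any second derivative. It also shows that the high-order differentiability assumed in the original statement can be dropped.

*Keywords:* EM algorithm; SAEM algorithm; Stochastic approximation; Free energy; Almost sure convergence.

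*AMS classification:* Primary 62L20; Secondary 62F10, 65C05.

## 1. Introduction

Each iteration of the EM algorithm (Dempster et al. (1977)) requires a conditional expectation, which in many models can only be estimated by simulation. The SAEM algorithm of Delyon, Lavielle and Moulines (1999), hereafter DLM, replaces this expectation by a running average of simulated values. Its justification is their Theorem 5, which gives almost sure convergence to the set of stationary points of the log-likelihood $l$. That theorem is the subject of this paper.

The original proof uses the Lyapunov function $V=-l\circ\hat\theta$, where $\hat\theta$ is the map defined by the M-step. Implicit differentiation of the M-step shows that $V$ decreases along the mean field, and Sard's theorem shows that its critical values contain no interval. A general theorem on Robbins–Monro procedures then yields the convergence of $V$ along the iterates, and finally that of the iterates to the critical set. Other theorems can serve for this last part (Benaïm (1999), Andrieu et al. (2005), Davis et al. (2020)), but they keep a condition on the critical values. The same function $V$ underlies later analyses, from Cappé and Moulines (2009) to Rohleff and Schropp (2026). Sard's theorem can be avoided when $V$ has a Lipschitz gradient (Karimi et al. (2019), Dieuleveut et al. (2023)), a property that the assumptions of DLM do not always provide (see section 5).

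We change both the Lyapunov function and the points at which it is evaluated. The function is a lower bound on the log-likelihood, a version of the free energy of Neal and Hinton (1998). It satisfies a one-step inequality that requires no Taylor expansion (section 3). The points are the SAEM statistics minus their recursively averaged noise. This subtraction is taken from the work of Bravo and Cominetti (2024) on nonexpansive maps; see also Chandak (2026). Our contribution is the observation that, with these two choices, the noise enters only through its *square*, which is summable against the step-sizes. The theorem then follows in a few lines (section 4).

The closest earlier argument is Mairal's (2013) analysis of stochastic majorization-minimization. He too shows that the gap between an objective and an averaged bound is summable against the step-sizes $\gamma_k$ and varies slowly. In his proof the noise enters at first order and is controlled by empirical process bounds. He assumes strongly convex surrogates and $\sum\gamma_k^2\sqrt k<\infty$, which excludes the usual choice $\gamma_k=k^{-2/3}$. Neither restriction is needed here.

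## 2. The SAEM algorithm for curved exponential families

Let $\mu$ be a nonzero $\sigma$-finite Borel measure on $\mathbb R^\ell$. For each $\theta\in\Theta$, let the complete data likelihood $f(\cdot\,;\theta)$ be positive and $\mu$-integrable. The log-likelihood and the posterior density of the missing data are

$$l(\theta)\triangleq\log\int f(z;\theta)\,\mu(dz),\qquad p(z;\theta)\triangleq f(z;\theta)\,e^{-l(\theta)}.$$

We write $E_\theta$ for expectation when $Z$ has density $p(\cdot\,;\theta)$. The assumptions on the model are those of DLM, with the same labels.

- **(M1)** The sets $\Theta\subset\mathbb R^p$ and $\mathcal S\subset\mathbb R^m$ are open, and $f(z;\theta)=\exp L(\tilde S(z);\theta)$, where
$$L(s;\theta)\triangleq-\psi(\theta)+\langle s,\phi(\theta)\rangle .$$
The statistic $\tilde S$ is Borel, $\mathcal S$ contains the convex hull of its range, and $E_\theta\|\tilde S(Z)\|<\infty$ for every $\theta$.
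- **(M2)** $\psi$ and $\phi$ are of class $C^2$.
- **(M3)** $\bar s(\theta)\triangleq E_\theta[\tilde S(Z)]$ is of class $C^1$.
- **(M4)** $l$ is of class $C^1$, and $\int f(z;\theta)\mu(dz)$ may be differentiated under the integral sign.
- **(M5)** There is a $C^1$ map $\hat\theta:\mathcal S\to\Theta$ such that $\hat\theta(s)$ maximizes $L(s;\cdot)$ over $\Theta$ for every $s\in\mathcal S$.

Starting from $S_0\in\mathcal S$ and $\theta_0=\hat\theta(S_0)$, the algorithm simulates $Z_1,Z_2,\dots$ and computes

$$S_{k+1}=(1-\gamma_{k+1})S_k+\gamma_{k+1}\tilde S(Z_{k+1}),\qquad\theta_{k+1}=\hat\theta(S_{k+1}).\tag{1}$$

Let $\mathcal F_k=\sigma(S_0,Z_1,\dots,Z_k)$. The step-sizes and the simulations satisfy the following conditions.

- **(SAEM1)** $\gamma_k\in[0,1]$, $\sum_k\gamma_k=\infty$ and $\sum_k\gamma_k^2<\infty$.
- **(SAEM3)** Given $\mathcal F_k$, the variable $Z_{k+1}$ has density $p(\cdot\,;\theta_k)$.
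- **(SAEM4)** $E_\theta\|\tilde S(Z)\|^2<\infty$ for every $\theta$, and the covariance matrix $\Gamma(\theta)$ of $\tilde S(Z)$ under $E_\theta$ is continuous in $\theta$.

DLM also assume **(SAEM2)**, that $l$ and $\hat\theta$ are $m$ times differentiable. We shall not use it. The convergence theorem is stated in terms of

$$\mathcal L\triangleq\{\theta\in\Theta:\partial_\theta l(\theta)=0\},\qquad V(s)\triangleq-l(\hat\theta(s)).$$

Let $\mathcal C$ be the convex hull of $\bar s(\Theta)$. An integrable random vector with values in a convex subset of $\mathbb R^m$ has its mean in that subset (Ferguson (1967), section 2.7). Hence (M1) gives $\mathcal C\subset\mathcal S$.

## 3. An ascent inequality for the free energy

Jensen's inequality, applied to $l(\theta)-l(\theta')=\log E_{\theta'}[f(Z;\theta)/f(Z;\theta')]$, gives the usual EM inequality

$$l(\theta)-l(\theta')\ \ge\ L(\bar s(\theta');\theta)-L(\bar s(\theta');\theta'),\qquad\theta,\theta'\in\Theta.\tag{2}$$

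For $s\in\mathcal S$, set

$$H(s)\triangleq\inf_{\theta\in\Theta}\{l(\theta)-L(s;\theta)\}\in[-\infty,\infty).$$

As an infimum of affine functions of $s$, $H$ is concave and upper semi-continuous. Inequality (2) says that

$$H(\bar s(\theta))=l(\theta)-L(\bar s(\theta);\theta),\qquad\theta\in\Theta.\tag{3}$$

By concavity, $H$ is therefore finite on $\mathcal C$. Define the *free energy* $W$ and the *gap* $\Delta$ by

$$W(s)\triangleq L(s;\hat\theta(s))+H(s),\qquad\Delta(s)\triangleq l(\hat\theta(s))-W(s).$$

**Lemma 1.** *Assume (M1–M5).*

**(i)** *The function $\Delta$ maps $\mathcal S$ into $[0,\infty]$ and is lower semi-continuous. If $\Delta(s)=0$, then $\hat\theta(s)\in\mathcal L$.*

**(ii)** *Let $s\in\mathcal C$ and $\tau=\hat\theta(s)$. For all $\theta\in\Theta$ and $\gamma\in[0,1]$,*

$$W\big((1-\gamma)s+\gamma\bar s(\theta)\big)\ \ge\ W(s)+\gamma\Delta(s)-\gamma\big\langle\bar s(\theta)-\bar s(\tau),\,\phi(\theta)-\phi(\tau)\big\rangle.\tag{4}$$

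**Proof of Lemma 1:** (i) We have $\Delta(s)=[\,l(\hat\theta(s))-L(s;\hat\theta(s))\,]-H(s)$. The bracket is continuous in $s$ and is at least $H(s)$, which proves the first assertion. If $\Delta(s)=0$, then $\hat\theta(s)$ minimizes $l-L(s;\cdot)$ on the open set $\Theta$. It also maximizes $L(s;\cdot)$. It is thus a stationary point of both functions, and so of their sum $l$.

(ii) Put $s^+=(1-\gamma)s+\gamma\bar s(\theta)\in\mathcal C$. By (M5) and the concavity of $L(\cdot\,;\tau)+H$,

$$W(s^+)\ \ge\ L(s^+;\tau)+H(s^+)\ \ge\ (1-\gamma)W(s)+\gamma\big[L(\bar s(\theta);\tau)+H(\bar s(\theta))\big].$$

Using (3), and then (2) with $\theta'=\tau$, we bound the bracket as follows:

$$\begin{aligned}
L(\bar s(\theta);\tau)+H(\bar s(\theta))&=l(\theta)+L(\bar s(\theta);\tau)-L(\bar s(\theta);\theta)\\
&\ge l(\tau)+L(\bar s(\tau);\theta)-L(\bar s(\tau);\tau)+L(\bar s(\theta);\tau)-L(\bar s(\theta);\theta)\\
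&=l(\tau)-\big\langle\bar s(\theta)-\bar s(\tau),\,\phi(\theta)-\phi(\tau)\big\rangle .
\end{aligned}$$

Since $l(\tau)=W(s)+\Delta(s)$, this gives (4). ∎

## 4. Convergence of the SAEM algorithm

The only probabilistic tool is the following classical form of the supermartingale convergence theorem, due to Robbins and Siegmund (1971). Its short proof is recalled in Appendix A.

**Lemma 2.** *Let $X_k,A_k,B_k$ be finite, non-negative and $\mathcal F_k$-measurable. Suppose that, w.p. 1, $\sum_kB_k<\infty$ and*
$$E[X_{k+1}\mid\mathcal F_k]\le X_k-A_k+B_k\qquad\text{for all }k\ge0.$$
*Then, w.p. 1, $X_k$ has a finite limit and $\sum_kA_k<\infty$.*

The lemma applies in particular to deterministic sequences. The next statement is Theorem 5 of DLM, with assumption (SAEM2) removed.

**Theorem 1.** *Assume (M1–M5), (SAEM1), (SAEM3), (SAEM4) and*

- **(A)** *w.p. 1, the closure of $\{S_k\}$ is a compact subset of $\mathcal S$.*

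*Then, w.p. 1,*
$$\lim_{k\to\infty}d\big(S_k,\{s\in\mathcal S:\partial_sV(s)=0\}\big)=0\qquad\text{and}\qquad\lim_{k\to\infty}d(\theta_k,\mathcal L)=0.$$

**Proof of Theorem 1:** Replace each simulated statistic in (1) by its conditional mean, keeping the same parameters $\theta_k=\hat\theta(S_k)$:

$$U_0\triangleq\bar s(\theta_0),\qquad U_{k+1}\triangleq(1-\gamma_{k+1})U_k+\gamma_{k+1}\bar s(\theta_k).\tag{5}$$

Every $U_k$ lies in $\mathcal C$, so $W_k\triangleq W(U_k)$ and $\Delta_k\triangleq\Delta(U_k)$ are finite.

**Step 1: the noise.** The difference $\xi_k\triangleq S_k-U_k$ satisfies
$$\xi_{k+1}=(1-\gamma_{k+1})\xi_k+\gamma_{k+1}\big(\tilde S(Z_{k+1})-\bar s(\theta_k)\big).$$
By (SAEM3), the last term is centered given $\mathcal F_k$. Since $(1-\gamma_{k+1})^2\le1-\gamma_{k+1}$,
$$E\big[\|\xi_{k+1}\|^2\mid\mathcal F_k\big]\le\|\xi_k\|^2-\gamma_{k+1}\|\xi_k\|^2+\gamma_{k+1}^2\operatorname{tr}\Gamma(\theta_k).$$
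By (A) and the continuity of $\Gamma\circ\hat\theta$, the sequence $\operatorname{tr}\Gamma(\theta_k)$ is bounded w.p. 1. Lemma 2 shows that, w.p. 1, $\|\xi_k\|^2$ converges and

$$\sum_k\gamma_{k+1}\|\xi_k\|^2<\infty.\tag{6}$$

Because $\sum\gamma_k=\infty$, it follows that $\xi_k\to0$.

From now on we fix a trajectory on which these properties and (A) hold. Constants may depend on the trajectory. Since $U_k\in\mathcal S$ and $S_k-U_k\to0$, the closure $\mathcal K$ of $\{S_k\}\cup\{U_k\}$ is a compact subset of $\mathcal S$. The maps $\bar s\circ\hat\theta$, $\phi\circ\hat\theta$ and $l\circ\hat\theta$ are $C^1$ on the open set $\mathcal S$, hence bounded and Lipschitz on $\mathcal K$.

**Step 2: the gaps are summable against the step-sizes.** Apply (4) with $s=U_k$, $\theta=\hat\theta(S_k)$ and $\gamma=\gamma_{k+1}$. Both factors in the scalar product are $O(\|\xi_k\|)$, so for some constant $C$,

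$$W_{k+1}\ \ge\ W_k+\gamma_{k+1}\Delta_k-C\gamma_{k+1}\|\xi_k\|^2.\tag{7}$$

The sequence $W_k\le l(\hat\theta(U_k))$ is bounded above. Summing (7) and using (6), we obtain

$$\sum_k\gamma_{k+1}\Delta_k<\infty.\tag{8}$$

**Step 3: the gaps tend to zero.** By (5), $\|U_{k+1}-U_k\|=O(\gamma_{k+1})$, so the increments of $l(\hat\theta(U_k))$ are $O(\gamma_{k+1})$. By (7), $W_k-W_{k+1}\le C\gamma_{k+1}\sup_j\|\xi_j\|^2$. Since $\Delta_k=l(\hat\theta(U_k))-W_k$, there is a constant $C'$ such that $0\le\Delta_{k+1}\le\Delta_k+C'\gamma_{k+1}$. Squaring gives
$$\Delta_{k+1}^2\le\Delta_k^2+2C'\gamma_{k+1}\Delta_k+C'^2\gamma_{k+1}^2 .$$
The last two terms are summable by (8) and (SAEM1). Hence $\Delta_k^2$ converges, by the deterministic case of Lemma 2. The limit is zero, by (8) and $\sum\gamma_k=\infty$.

**Conclusion.** Every subsequence of $\{S_k\}$ has a further subsequence converging to some $s^\star\in\mathcal K$. Along it, $U_k\to s^\star$ and $\theta_k\to\hat\theta(s^\star)$. By Step 3 and Lemma 1(i), $\Delta(s^\star)=0$ and $\hat\theta(s^\star)\in\mathcal L$. The chain rule gives $\partial_sV(s^\star)=0$. Both distances in the theorem therefore tend to zero. ∎

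## 5. Extensions and discussion

**5.1. Further consequences of the proof.** The log-likelihood $l(\theta_k)$ converges w.p. 1. Indeed, by (6) and (7), the deterministic case of Lemma 2 applies to $\sup_jW_j-W_k$ on each fixed trajectory. Thus $W_k$ converges, and $l(\theta_k)=W_k+\Delta_k+O(\|\xi_k\|)$ has the same limit.

The smoothness assumptions can be weakened further. For the conclusion $d(\theta_k,\mathcal L)\to0$, the proof only requires $l$, $\psi$ and $\phi$ to be $C^1$, and $\bar s$ and $\hat\theta$ to be locally Lipschitz. Averaging several conditionally independent simulations at each iteration only reduces the variance term in Step 1, so that variant is covered as well.

**5.2. The free energy versus the likelihood as a Lyapunov function.** A proof based on $V$ must compute $\partial_sV$ and relate it to the mean field through the Hessian of $L$. It must then control the remainder in the expansion of $V$ along the iterates. For a $C^1$ function this remainder need not be summable, which is why the general theorems require a condition on the critical values.

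A locally Lipschitz gradient would remove this last difficulty, and (SAEM2) provides one when $m\ge3$. It does not do so in general. Take $\Theta=\mathcal S=\mathbb R$, $\mu=\mathcal N(0,1)$, $\tilde S(z)=z$ and $\phi(\theta)=\theta$. Choose $\psi$ with $\psi'(0)=0$ and $\psi''(\theta)=2+|\theta-1|^{1/2}$. Then $l(\theta)=\theta^2/2-\psi(\theta)$, $\bar s(\theta)=\theta$ and $\hat\theta=(\psi')^{-1}$, and (M1–M5), (SAEM2) and (SAEM4) hold. Yet
$$V'(s)=\frac{s-\hat\theta(s)}{\psi''(\hat\theta(s))}$$
is not Lipschitz near $s=\psi'(1)$. Inequality (4) avoids both the computation and the remainder, because it comes from concavity and holds for every $\gamma\in[0,1]$.

The objects used here have counterparts in optimization. When $\phi$ is the identity and $\psi$ is convex, $l$ is a difference of convex functions and $W$ is its dual in the sense of Toland (1978). The function $\Delta$ plays the role of the Frank–Wolfe gap; see Yurtsever and Sra (2022) for the link between these two settings. Step 3 proves a special case of a known lemma on numerical sequences (Alber et al. (1998)).

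**5.3. Scope.** The argument relies on the EM inequality (2). It bypasses the general Robbins–Monro theorem of DLM (their Theorem 2) and does not reprove it. Their results on truncation, averaging and convergence to local maxima are separate questions, which we have not addressed.

## Appendix A. The Robbins–Siegmund lemma

**Proof of Lemma 2:** Set $Y_k=X_k+\sum_{j<k}(A_j-B_j)$. For a positive integer $M$, define the stopping time
$$T=\inf\Big\{k\ge0:X_0+\sum_{j\le k}B_j>M\Big\}.$$
Then $(M+Y_{k\wedge T})\,\mathbb I(X_0\le M)$ is a non-negative supermartingale with bounded initial value, so it has a finite limit w.p. 1. As $M\to\infty$, the events $\{T=\infty\}$ increase to an event of probability one. Hence $Y_k$ has a finite limit w.p. 1, and so does $X_k+\sum_{j<k}A_j$. Since $X_k\ge0$, the series $\sum_jA_j$ converges, and therefore $X_k$ converges too. ∎
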